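\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand\II{\mathcal{I}}
\newcommand\JJ{\mathcal{J}}
\newcommand\KK{\mathcal{K}}
\newcommand\QRLL{\textsc{qr-ll}}
\newcommand\TDLL{\textsc{3d-caqr-ll}}
\newcommand\TSQR{\textsc{tsqr}}
\newcommand\AllReduce{\textsc{all-reduce}}
\DeclareMathOperator{\diag}{diag}

\title{A Single-Loop 3D Parallel Algorithm for QR Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballard, Demmel, Grigori, Jacquelin, and Knight proved that a parallel QR decomposition can move fewer words by sending more messages.
We give a short proof of their theorem by running left-looking blocked Householder QR on one fixed processor grid.
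The algorithm returns the same form of output at the same asymptotic costs, in exact arithmetic and with unrestricted local memory.
For an $m\times n$ matrix, $m\ge n$, on $P$ processors, it needs only $P=\Omega(m/n)$ and $P\log P=O(m)$, which is weaker than the original hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A QR decomposition writes a matrix as the product of a unitary matrix and an upper triangular one.
On a distributed-memory machine, an algorithm for this task has three costs, each counted along critical paths: its operations, the words it communicates, and the messages that carry them.
We prove the following tradeoff between the last two, in the model of~\cite{BDGJK18}, which is recalled in Section~\ref{sec:model}.

\begin{theorem}
\label{thm:main}
Let $m\ge n$, $P\ge2$, and $\delta\in[1/2,\,2/3]$, and suppose that
\begin{equation}
\label{eq:hyp}
P=\Omega(m/n)\qquad\text{and}\qquad P\log P=O(m).
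\end{equation}
Then $P$ processors can compute a QR decomposition of any complex $m\times n$ matrix, of any rank, within constant factors of the following costs:
\begin{equation}
\label{eq:costs}
\begin{array}{c|c|c}
\text{\#\,operations} & \text{\#\,words} & \text{\#\,messages}\\\hline
mn^2/P & n^2/(nP/m)^{\delta} & (nP/m)^{\delta}(\log P)^2
\end{array}
\end{equation}
The output is in Householder representation $(V,T,R)$, and both input and output are distributed row-cyclically.
\end{theorem}

The main theorem of Ballard, Demmel, Grigori, Jacquelin, and Knight~\cite[Theorem~1]{BDGJK18} gives the costs~\eqref{eq:costs} under the hypotheses
\begin{equation}
\label{eq:oldhyp}
P/(\log P)^4=\Omega(m/n)\qquad\text{and}\qquad
P(\log P)^2=O\bigl(m^{\frac{\delta}{1+\delta}}\,n^{\frac{1-\delta}{1+\delta}}\bigr).
\end{equation}
These imply~\eqref{eq:hyp}, because $m^{\delta/(1+\delta)}n^{(1-\delta)/(1+\delta)}\le m^{1/(1+\delta)}\le m$.
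So Theorem~\ref{thm:main} contains their theorem, the case $P=1$ being sequential QR.
For square matrices and $\delta=2/3$, the permitted range grows from $P(\log P)^2=O(n^{3/5})$ to $P\log P=O(n)$.

The contribution here is the simpler proof.
The earlier algorithm nests one recursion on columns inside another, and redistributes its data before and after every 3D matrix product.
The algorithm below, \TDLL, is a single loop over panels of columns.
The loop is \emph{left-looking}: it does not touch a panel until that panel's turn, and it never changes a finished column.
Finished columns can therefore be copied across a 3D grid once and left there, and only the current panel moves.
One cost bound then holds for all iterations, and we multiply it by the number of panels.

The ingredients have earlier sources.
Left-looking updates with replicated factors appear in~\cite{SBDH17}, and the panel factorization combines the reduction tree of~\cite{DGHL12} with a compression identity used in~\cite{KS18}.
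We prove everything we need except sequential Householder QR.

Section~\ref{sec:QR} gives the loop, and Section~\ref{sec:model} the machine model.
Sections~\ref{sec:MM} and~\ref{sec:CAQR} supply the loop's two parallel subroutines.
Section~\ref{sec:3D} adds up their costs and proves Theorem~\ref{thm:main}.
Section~\ref{sec:discussion} treats related work and limitations.

\section{QR Decomposition}
\label{sec:QR}

\subsection{QR Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $X(\II,\JJ)$ for the submatrix of $X$ with rows $\II$ and columns $\JJ$; a colon selects all rows.
Logarithms are in base two.

Let $X$ be $\mu\times\nu$ with $\mu\ge\nu$.
A QR decomposition of $X$ in Householder representation, or a \emph{Householder QR} for short, is a triple $(V,T,R)$ such that
\[
Q=I-VTV^H\ \text{is unitary}\qquad\text{and}\qquad X=Q\begin{bmatrix}R\\0\end{bmatrix},
\]
where $V$ is $\mu\times\nu$ unit lower trapezoidal and $T,R$ are $\nu\times\nu$ upper triangular.

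\begin{fact}[\cite{H58,SV89}]
\label{fact:seq}
One processor can compute a Householder QR of any $\mu\times\nu$ matrix $X$, $\mu\ge\nu$, in $O(\mu\nu^2)$ operations.
Within the same bound it can form the first $\nu$ columns $U$ of $Q$, so that $X=UR$ and $U^HU=I$.
\end{fact}

\subsection{Left-Looking QR Decomposition}

Algorithm~\ref{alg:LL}, \QRLL, is the standard left-looking method with panels of width $b$.

\begin{algorithm}[ht]
\caption{$(V,T,R)=\QRLL(A,b)$, for $A$ of size $m\times n$ with $m\ge n$}
\label{alg:LL}
\begin{algorithmic}[1]
\State $V=0_{m\times n}$ and $T=R=0_{n\times n}$.
\For{$t=0,b,2b,\dots$ with $t<n$}
  \State $\KK=\{t+1,\dots,\min(t+b,n)\}$.
  \State $\begin{bmatrix}X_1\\X_2\end{bmatrix}=A(:,\KK)-VT^HV^HA(:,\KK)$, where $X_1$ has $t$ rows. \label{line:update}
  \State $(Y_2,S,R_2)=$ a Householder QR of $X_2$; let $Y=\begin{bmatrix}0\\Y_2\end{bmatrix}$, with $m$ rows. \label{line:panel}
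  \State $T(:,\KK)=-(TV^HY)S$. \label{line:T}
  \State $V(:,\KK)=Y$,\quad $T(\KK,\KK)=S$,\quad $R([t],\KK)=X_1$,\quad $R(\KK,\KK)=R_2$. \label{line:store}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:LL}
\QRLL\ returns a Householder QR of $A$.
\end{lemma}

\begin{proof}
Suppose that when iteration $t$ begins, $V,T,R$ consist of a Householder QR $(V_0,T_0,R_0)$ of the first $t$ columns of $A$, padded with zeros.
This holds for $t=0$.
Then $Q_0=I-V_0T_0V_0^H=I-VTV^H$ is unitary, and Line~\ref{line:update} computes $Q_0^HA(:,\KK)$.
The block $X_2$ has $m-t\ge|\KK|$ rows, so Line~\ref{line:panel} is valid.
The matrix $Q_1=I-YSY^H=\diag(I_t,\,I-Y_2SY_2^H)$ is unitary, and
\[
A(:,[t]\cup\KK)=Q_0\begin{bmatrix}R_0&X_1\\0&X_2\end{bmatrix}
=Q_0Q_1\begin{bmatrix}R_0&X_1\\0&R_2\\0&0\end{bmatrix}.
\]
Multiplying out,
\[
Q_0Q_1=I-\begin{bmatrix}V_0&Y\end{bmatrix}
\begin{bmatrix}T_0&-T_0V_0^HYS\\0&S\end{bmatrix}
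\begin{bmatrix}V_0&Y\end{bmatrix}^H.
\]
These factors have the required shapes, and Lines~\ref{line:T} and~\ref{line:store} store exactly their new blocks.
So the supposition now holds for the first $t+|\KK|$ columns.
\end{proof}

\section{Computation Model}
\label{sec:model}

As in~\cite{BDGJK18}, there are $P$ processors with unlimited local memories, which exchange asynchronous point-to-point messages.
A word holds one complex number.
An operation is an exact field operation, a conjugation, or a real square root, and takes time $\gamma$.
(Sequential Householder QR also tests numbers for zero.)
Sending or receiving $w$ words takes time $\alpha+\beta w$.
The tasks form a directed acyclic graph, ordered along each processor and from each send to its receive.
We say that the \emph{cost} is
\[
\gamma\cdot O(F)+\beta\cdot O(W)+\alpha\cdot O(L)
\]
if every path in this graph has $O(F)$ operations, $O(W)$ words, and $O(L)$ messages.

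Our algorithms run in rounds.
In a round, each processor computes, then sends at most one message, then receives at most one message sent in that round.
A path visits the rounds in order, and within a round it meets the operations of at most one processor, at most one send, and at most one receive.
We may therefore bound each cost by taking its maximum over processors in each round and summing over rounds.

We use one collective.
In an \AllReduce, each processor of a group contributes an array, all of the same length, and each obtains the entrywise sum.
This also \emph{assembles} an array whose entries are partitioned among the group: each processor contributes its own entries and zeros elsewhere.
The following bound is standard~\cite{TRG05,CHPV07}.

\begin{lemma}
\label{lem:allreduce}
An \AllReduce\ of arrays of at most $w$ words on $2^\ell$ processors has cost
\[
\gamma\cdot O(w+\ell)+\beta\cdot O(w+\ell)+\alpha\cdot O(\ell).
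\]
The same bound holds when several disjoint groups of $2^\ell$ processors do this at once.
\end{lemma}

\begin{proof}
If $\ell=0$, there is nothing to do.
Otherwise pair the processors and cut the arrays in half.
By one exchange, the first member of each pair obtains the sum of the pair's first halves, and the second member the sum of its second halves.
The first members recurse among themselves while the second members do likewise, and then partners exchange their results.
Level $d\in[\ell]$ takes $O(1)$ rounds, in which any processor sends at most $\lceil w/2^d\rceil$ words and performs at most that many additions.
Finally, $\sum_{d\in[\ell]}\lceil w/2^d\rceil\le w+\ell$.
\end{proof}

\section{3D Matrix Multiplication}
\label{sec:MM}

We now fix the grid and the data layout for the whole computation.
Partition the row indices $[m]$ among the processors, and assume that
\begin{equation}
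\label{eq:setup}
\begin{gathered}
P\ge2\text{ and }q\ge1\text{ are powers of two with }q^2\le P,\\
b=O(n)\text{ is a positive multiple of }q,\qquad
\text{each processor owns }O(n/q^3)\text{ rows.}
\end{gathered}
\end{equation}
Label the processors by the points $(i,j,k)$ of $[P/q^2]\times[q]\times[q]$.
Let $\II_{ijk}$ be the rows owned by processor $(i,j,k)$, and put $\II_{ij}=\bigcup_k\II_{ijk}$ and $\II_i=\bigcup_j\II_{ij}$.
Let $\JJ_j$ be the set of indices in $[n]$ congruent to $j$ modulo $q$.
A \emph{panel} is a matrix with $m$ rows whose columns are indexed by an interval $\KK\subseteq[n]$ with $|\KK|\le b$; put $\KK_j=\KK\cap\JJ_j$.
Then
\begin{equation}
\label{eq:sizes}
|\II_{ij}|=O(n/q^2),\qquad |\II_i|=O(n/q),\qquad |\JJ_j|=O(n/q),\qquad |\KK_j|\le b/q.
\end{equation}

A matrix is \emph{stored by rows} if each processor holds the rows it owns.
It is \emph{replicated} if each processor $(i,j,k)$ holds all its entries with row index in $\II_i$ and column index in $\JJ_j$.

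\begin{lemma}
\label{lem:MM}
Assume~\eqref{eq:setup}.
Let $X$ be a panel stored by rows, and let $B,C$ be replicated $m\times n$ matrices.
We can \textup{(a)} compute the panel $BC^HX$, stored by rows, and \textup{(b)} replicate $X$, each with cost
\[
\gamma\cdot O\Bigl(\frac{n^2b}{q^3}+\log P\Bigr)+\beta\cdot O\Bigl(\frac{nb}{q^2}+\log P\Bigr)+\alpha\cdot O(\log P).
\]
\end{lemma}

\begin{proof}
An \AllReduce\ \emph{along} a coordinate runs simultaneously in all groups of processors that agree in the other two coordinates.
For~(a), put $M=C^HX$ and $Z=BM$, and perform the following five \AllReduce{}s.
\[
\renewcommand\arraystretch{1.2}
\begin{array}{c|c|l|l|l}
\text{step}&\text{along}&\text{use}&(i,j,k)\text{ contributes}&(i,j,k)\text{ obtains}\\\hline
1&k&\text{assemble}&X(\II_{ijk},\KK)&X(\II_{ij},\KK)\\
2&j&\text{assemble}&X(\II_{ij},\KK_k)&X(\II_i,\KK_k)\\
3&i&\text{sum}&C(\II_i,\JJ_j)^H\,X(\II_i,\KK_k)&M(\JJ_j,\KK_k)\\
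4&j&\text{sum}&B(\II_i,\JJ_j)\,M(\JJ_j,\KK_k)&Z(\II_i,\KK_k)\\
5&k&\text{assemble}&Z(\II_{ij},\KK_k)&Z(\II_{ij},\KK)
\end{array}
\]
Each contribution after the first is a submatrix of the preceding result, or the product of that result with a block the processor already holds.
The last result contains the rows $\II_{ijk}$ of $Z$, as required.
By~\eqref{eq:sizes}, every array in the last column has $O(nb/q^2)$ entries, and each local product takes $O(n^2b/q^3)$ operations.
All group sizes are powers of two, so Lemma~\ref{lem:allreduce} gives the stated cost; its additions are covered because $q\le b=O(n)$.

For~(b), perform steps 1 and 2 with the roles of the second and third coordinates exchanged.
Processor $(i,j,k)$ then obtains $X(\II_i,\KK_j)$.
\end{proof}

\section{Communication-Avoiding QR}
\label{sec:CAQR}

Panels are factored on the binary tree of tall-skinny QR (\TSQR)~\cite{DGHL12}, with one change: the top square block travels up the tree unaltered.
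The Householder vectors found at the root can then be carried back down by multiplication alone, using the identity from~\cite[Section~4]{KS18}.

\begin{lemma}
\label{lem:panel}
Let the rows of a $\mu\times\nu$ matrix $X$, $\mu\ge\nu$, be divided in any way among $2^\ell$ processors, at most $h$ to each.
A Householder QR $(V,T,R)$ of $X$, with $V$ divided like $X$ and with $T,R$ on every processor, can be computed with cost
\[
\gamma\cdot O(h\nu^2+\ell\nu^3)+\beta\cdot O(\ell\nu^2)+\alpha\cdot O(\ell).
\]
\end{lemma}

\begin{proof}
For $\ell=0$, use Fact~\ref{fact:seq}.
For $\ell>0$, there are three steps.

\emph{Compress.}
Let $X_p$ be the block of rows that processor $p$ holds outside the first $\nu$ rows of $X$.
The processor writes $X_p=U_pZ_p$, where $U_p^HU_p=I$ and $Z_p$ has at most $\nu$ rows.
It uses Fact~\ref{fact:seq} if $X_p$ has more than $\nu$ rows, and takes $U_p=I$ otherwise.
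Let $X'$ consist of the first $\nu$ rows of $X$ followed by the blocks $Z_p$.
Then
\[
X=EX',\qquad E=\diag(I_\nu,U),\qquad E^HE=I,
\]
where $U$ is $\diag(U_1,U_2,\dots)$ with its rows permuted into the order of $X$.

\emph{Recurse.}
Each processor holds at most $2\nu$ rows of $X'$.
Pair the processors, and let one member of each pair send these rows to the other.
The $2^{\ell-1}$ receivers recursively compute a Householder QR $(V',T,R)$ of $X'$.
Each returns to its partner $T$, $R$, and the partner's rows of $V'$.

\emph{Expand.}
Form $V=EV'$.
This is local: processor $p$ multiplies the rows of $V'$ corresponding to $Z_p$ by $U_p$.

To check the result, put $Q'=I-V'TV'^H$ and $Q=I-VTV^H=I-EV'TV'^HE^H$.
Since $E^HE=I$, we have $QE=EQ'$, so $Q$ maps the range of $E$ isometrically onto itself.
It also fixes every vector orthogonal to that range.
Hence $Q$ is unitary, and
\[
X=EQ'\begin{bmatrix}R\\0\end{bmatrix}=QE\begin{bmatrix}R\\0\end{bmatrix}=Q\begin{bmatrix}R\\0\end{bmatrix}.
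\]
The first $\nu$ rows of $V$ are those of $V'$, so $V$ is unit lower trapezoidal.

The outermost call takes $O(h\nu^2)$ local operations.
In each of the $\ell$ deeper calls a processor holds at most $4\nu$ rows, and so performs $O(\nu^3)$ operations.
Each halving of the processors takes two rounds of messages of $O(\nu^2)$ words.
\end{proof}

\section{3D-CAQR-LL}
\label{sec:3D}

\TDLL\ is Algorithm~\ref{alg:LL} executed with Lemmas~\ref{lem:MM} and~\ref{lem:panel}.
The matrices $A,V,T,R$ are stored by rows, so that equally numbered rows have the same owner.
To give all the factors the same shape, let
\[
J=\begin{bmatrix}I_n\\0\end{bmatrix}\quad(m\times n)\qquad\text{and}\qquad\widehat T=JT,
\]
which is $T$ with zero rows appended.
We also keep $J$, $V$, and $\widehat T$ replicated.
Initially this needs no communication, since $J$ is known and $V=\widehat T=0$.

\subsection{One Iteration}
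\label{sec:iteration}

\noindent\textbf{(Line~\ref{line:update}):}
Since $J^HJ=I$,
\[
VT^HV^HA(:,\KK)=V\widehat T^H\bigl(JV^HA(:,\KK)\bigr).
\]
Apply Lemma~\ref{lem:MM}(a) twice, and subtract locally.

\smallskip\noindent\textbf{(Line~\ref{line:panel}):}
Apply Lemma~\ref{lem:panel} with $\nu=|\KK|\le b$, $\ell=\log P$, and $h=O(n/q^3)$.
Afterwards $Y$ is stored by rows, and every processor has $S$ and $R_2$.

\smallskip\noindent\textbf{(Line~\ref{line:T}):}
Compute $\widehat TV^HY$ by Lemma~\ref{lem:MM}(a); its first $n$ rows are $TV^HY$.
Each processor multiplies its own rows on the right by $-S$.

\smallskip\noindent\textbf{(Line~\ref{line:store}):}
The assignments are local.
Only the panels $V(:,\KK)$ and $\widehat T(:,\KK)$ of the replicated matrices have changed, so two applications of Lemma~\ref{lem:MM}(b) restore replication.

\subsection{Concluding the Analysis}

\begin{lemma}
\label{lem:total}
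Assuming~\eqref{eq:setup}, \TDLL\ computes a Householder QR of $A$ with cost
\[
\gamma\cdot O\Bigl(\frac{n^3}{q^3}+nb^2\log P\Bigr)+\beta\cdot O\Bigl(\frac{n^2}{q^2}+nb\log P\Bigr)+\alpha\cdot O\Bigl(\frac nb\log P\Bigr).
\]
\end{lemma}

\begin{proof}
Correctness is Lemma~\ref{lem:LL}.
An iteration uses Lemma~\ref{lem:MM} five times and Lemma~\ref{lem:panel} once, with $O(hb^2)$ further local operations.
Here $hb^2=O(n^2b/q^3)$, because $b=O(n)$.
An iteration therefore costs
\[
\gamma\cdot O\Bigl(\frac{n^2b}{q^3}+b^3\log P\Bigr)+\beta\cdot O\Bigl(\frac{nb}{q^2}+b^2\log P\Bigr)+\alpha\cdot O(\log P),
\]
and there are $\lceil n/b\rceil=O(n/b)$ iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the bounds for any layout with $O(m/P)$ rows per processor.
This includes the row-cyclic layout, since $P=O(m)$.
Put $\kappa=nP/m\le P$.
The hypotheses~\eqref{eq:hyp} say that
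\[
\kappa=\Omega(1)\qquad\text{and}\qquad\kappa\log P=O(n).
\]

First let $P$ be a power of two.
Take $q$ to be the largest power of two with $q^3\le\max(1,\kappa)$.
Then $q^3=\Theta(\kappa)$ and $q^2\le P$, and each processor owns $O(m/P)=O(n/q^3)$ rows.
Take $b$ to be $n/(\kappa^\delta\log P)$ rounded up to a multiple of $q$.
Since $\delta\le2/3$, we have $q\kappa^\delta\log P=O(\kappa\log P)=O(n)$, so rounding costs only a constant factor:
\[
b=\Theta\Bigl(\frac{n}{\kappa^\delta\log P}\Bigr)=O(n).
\]
Thus~\eqref{eq:setup} holds, and Lemma~\ref{lem:total} gives the cost
\[
\gamma\cdot O\Bigl(\frac{n^3}{\kappa}+\frac{n^3}{\kappa^{2\delta}\log P}\Bigr)
+\beta\cdot O\Bigl(\frac{n^2}{\kappa^{2/3}}+\frac{n^2}{\kappa^\delta}\Bigr)
+\alpha\cdot O\bigl(\kappa^\delta(\log P)^2\bigr).
\]
As $\delta\ge1/2$, the number of operations is $O(n^3/\kappa)=O(mn^2/P)$.
As $\delta\le2/3$, the number of words is $O(n^2/\kappa^\delta)$.
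This is~\eqref{eq:costs}.

For general $P$, select $P'$ processors, where $P'$ is the power of two with $P/2<P'\le P$.
Each of the others sends its rows of $A$ to a different selected processor, and receives its rows of $V,T,R$ from that processor at the end.
This adds $O(1)$ messages and $O(mn/P)=O(n^2/\kappa)=O(n^2/\kappa^\delta)$ words.
In between, run the algorithm on the selected processors, which own $O(m/P')$ rows each.
Replacing $P$ by $P'$ affects~\eqref{eq:hyp} and~\eqref{eq:costs} only by constant factors.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The grid does not depend on $\delta$; the panel width alone governs the tradeoff.
Wider panels mean fewer iterations and so fewer messages, but the tree of Lemma~\ref{lem:panel} then carries more words in total.

\subsection{Comparison With Similar Algorithms}

Table~\ref{tab:compare} lists what the proof in~\cite{BDGJK18} and the present proof each require.
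Keeping one grid removes the \textsc{all-to-all} redistributions, which that paper identifies as the cause of the strong restrictions~\eqref{eq:oldhyp}.
Our panel width, including its factor $1/\log P$, is that paper's inner recursion threshold.

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.25}
\begin{tabular}{p{0.16\textwidth}|p{0.42\textwidth}|p{0.31\textwidth}}
 & \emph{proof in \cite{BDGJK18}} & \emph{this proof}\\\hline\hline
columns & two nested recursions, each with its own threshold and cost recurrence & one loop, one panel width\\\hline
products & 1D and 3D routines, with a grid chosen for each product & one routine on one grid\\\hline
layout & twelve \textsc{all-to-all}s per outer recursive step, and four redistribution phases per base case & each finished panel is replicated once\\\hline
collectives & eight, including a load-balanced \textsc{all-to-all} & \AllReduce\\\hline
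panels & \TSQR, then Householder reconstruction by a modified LU decomposition~\cite{BDGJKN15} & \TSQR\ with the top block left unaltered
\end{tabular}
\caption{Components of the two proofs of the costs~\eqref{eq:costs}.}
\label{tab:compare}
\end{table}

The closest precedent for the loop is the full-to-band reduction of Solomonik, Ballard, Demmel, and Hoefler~\cite[Algorithm~IV.1]{SBDH17}.
It is left-looking, appends each new panel to cyclically distributed replicated factors, and multiplies by those factors without moving them~\cite[Lemma~III.3]{SBDH17}.
Lemma~\ref{lem:MM} is a point-to-point version of that idea, which in turn builds on 3D matrix multiplication~\cite{ABGJP95}.
Solomonik and Demmel also described a 2.5D Householder QR algorithm~\cite{SD12}; see also~\cite{S14}.
As we recall it, that algorithm uses left-looking updates too, although we have not compared its cost analysis with ours.
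We claim no priority for combining left-looking QR with replication.

Kressner and \v{S}u\v{s}njara~\cite{KS18} use the identity $V=EV'$ to factor hierarchically low-rank matrices.
Grigori and Timsit~\cite{GT24} similarly keep the top square block while sketching the remaining rows.
Lemma~\ref{lem:panel} applies the identity at each level of the \TSQR\ tree.

Hutter and Solomonik~\cite{HS19} use a grid of the same shape as ours for a recursive Cholesky decomposition of $A^HA$.
They attain the costs~\eqref{eq:costs} at $\delta=2/3$ with one fewer logarithmic factor in the message count.
Their method needs full column rank and returns only the first $n$ columns of $Q$, so it does not give Theorem~\ref{thm:main}.

\subsection{Elimination By Blocks}

Another route to the tradeoff starts from Tiskin's recursive pairwise elimination for square matrices~\cite{T07}.
In~\cite[Theorem~III.6 and Corollary~III.7]{SBDH17} it is placed at the nodes of a reduction tree to handle rectangular matrices, and a parallel LU decomposition then recovers the Householder representation.
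That argument takes the square algorithm and the LU algorithm as given.
It also counts bulk-synchronous supersteps, in each of which a processor may send many messages, whereas Theorem~\ref{thm:main} counts individual messages.

\subsection{Limitations}

Theorem~\ref{thm:main} concerns exact arithmetic; we give neither a rounding-error analysis nor an implementation.
The replicated matrices take $O(n^2/q^2)=O((mn^2/P)^{2/3})$ words per processor for every $\delta$, and we have not tried to reduce this when $\delta<2/3$.
Finally, the argument gives only upper bounds.
It does not address the conjecture of~\cite{BDGJK18} that the product of the word and message counts must be $\Omega(n^2)$.

\begin{thebibliography}{BDGJKN15}

\bibitem[ABGJP95]{ABGJP95}
R.~C. Agarwal, S.~M. Balle, F.~G. Gustavson, M.~Joshi, and P.~Palkar.
A three-dimensional approach to parallel matrix multiplication.
\emph{IBM J. Res. Dev.}, 39(5), 1995.

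\bibitem[BDGJK18]{BDGJK18}
G.~Ballard, J.~Demmel, L.~Grigori, M.~Jacquelin, and N.~Knight.
A 3D parallel algorithm for QR decomposition.
In \emph{Proc. SPAA}, 2018. arXiv:1805.05278.

\bibitem[BDGJKN15]{BDGJKN15}
G.~Ballard, J.~Demmel, L.~Grigori, M.~Jacquelin, N.~Knight, and H.~D. Nguyen.
Reconstructing Householder vectors from tall-skinny QR.
\emph{J. Parallel Distrib. Comput.}, 85, 2015.

\bibitem[CHPV07]{CHPV07}
E.~Chan, M.~Heimlich, A.~Purkayastha, and R.~van~de Geijn.
Collective communication: theory, practice, and experience.
\emph{Concurrency Comput. Pract. Exper.}, 19(13), 2007.

\bibitem[DGHL12]{DGHL12}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou.
Communication-optimal parallel and sequential QR and LU factorizations.
\emph{SIAM J. Sci. Comput.}, 34(1), 2012.

\bibitem[GT24]{GT24}
L.~Grigori and E.~Timsit.
Randomized Householder QR.
arXiv:2405.10923, 2024.

\bibitem[H58]{H58}
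A.~S. Householder.
Unitary triangularization of a nonsymmetric matrix.
\emph{J. ACM}, 5(4), 1958.

\bibitem[HS19]{HS19}
E.~Hutter and E.~Solomonik.
Communication-avoiding Cholesky-QR2 for rectangular matrices.
In \emph{Proc. IPDPS}, 2019. arXiv:1710.08471.

\bibitem[KS18]{KS18}
D.~Kressner and A.~\v{S}u\v{s}njara.
Fast QR decomposition of HODLR matrices.
arXiv:1809.10585, 2018.

\bibitem[S14]{S14}
E.~Solomonik.
\emph{Provably Efficient Algorithms for Numerical Tensor Algebra}.
PhD thesis, University of California, Berkeley, 2014. Report UCB/EECS-2014-170.

\bibitem[SBDH17]{SBDH17}
E.~Solomonik, G.~Ballard, J.~Demmel, and T.~Hoefler.
A communication-avoiding parallel algorithm for the symmetric eigenvalue problem.
In \emph{Proc. SPAA}, 2017. Numbering follows arXiv:1604.03703.

\bibitem[SD12]{SD12}
E.~Solomonik and J.~Demmel.
2.5D algorithms for parallel dense linear algebra.
Slides, SIAM Conference on Applied Linear Algebra, June 2012.

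\bibitem[SV89]{SV89}
R.~Schreiber and C.~Van~Loan.
A storage-efficient WY representation for products of Householder transformations.
\emph{SIAM J. Sci. Stat. Comput.}, 10(1), 1989.

\bibitem[T07]{T07}
A.~Tiskin.
Communication-efficient parallel generic pairwise elimination.
\emph{Future Gener. Comput. Syst.}, 23(2), 2007.

\bibitem[TRG05]{TRG05}
R.~Thakur, R.~Rabenseifner, and W.~Gropp.
Optimization of collective communication operations in MPICH.
\emph{Int. J. High Perform. Comput. Appl.}, 19(1), 2005.

\end{thebibliography}

\end{document}
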